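# Minimax A-B Testing with an Unknown Covariate Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online allocation of $n$ subjects to two treatments when the treatment effect is estimated by least squares with $p$ Gaussian covariates. Bhat, Farias and Moallemi gave a policy that is near-optimal when the covariate mean and covariance are known and $p/n$ is small. We give a polynomial-time policy that knows neither parameter and has a stronger guarantee against the same fully informed benchmark. The relative loss in efficiency falls from order $(p/n)^{3/2}$ to order $(p/n)^3+p/n^2$, for all $p<n$. We also show that the policy is asymptotically minimax for every limiting ratio $p/n\in[0,1)$, so no uninformed policy has a better limiting guarantee. In high dimensions the policy balances a weighted family of nested regressions. Affine-invariant policies fall short by a constant factor when $p/n$ is close to one.

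## 1. Introduction

A clinical trial enrolls patients one at a time, and a website comparing two layouts receives visitors one at a time. Each subject arrives with a vector of covariates and must be assigned at once. If assignments are made by coin flips, adjusting for $p$ covariates costs the equivalent of $p$ of the $n$ subjects. When $p$ is large, much can be recovered by balancing the two groups as they form.

Bhat, Farias and Moallemi (2015), henceforth BFM, posed this as a dynamic optimization problem. They replace the sample moments in the objective by population moments and solve the resulting surrogate by a two-dimensional dynamic program. For Gaussian covariates they prove that the solution is near-optimal for the true problem. Three difficulties remain:

1. **Unknown Population:** The policy needs the covariate mean and covariance. A new experiment may have no historical data from which to estimate them.
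2. **Many Covariates:** The guarantee requires $p/n$ to be small. When $p$ is comparable to $n$, the covariance also cannot be estimated accurately from the experiment itself.
3. **Few Covariates:** The guarantee has an additive error of order $\sqrt{n/p}$, which exceeds the optimal value when $n$ is large relative to $p$.

This paper addresses all three.

### 1.1. This Paper

Let $D_\mu$ be the expected imbalance under a policy $\mu$, and let $D^*$ be its optimal value when the population is known. Theorem 4 of BFM bounds the imbalance of their policy by
$$\Big(1+O\big(\sqrt{\max(p,\log n)/n}\big)\Big)D^*+O\big(\sqrt{n/p}\big).$$
Their Corollary 1 deduces an efficiency ratio of $1-O(\alpha^{3/2})-o(1)$ when $p/n\to\alpha$ and $\alpha$ is small. Our contributions are as follows.

1. Without knowledge of the population, we achieve imbalance $(1+O(p/n))D^*+O(p)$ for all $p<n$. The efficiency ratio becomes $1-O(\alpha^3)-o(1)$. We also find the benchmark itself: $D^*=\frac\pi8p^2+O(p+p^3/n)$.
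2. The same policy achieves $(1+O(n^{-1/30}))D^{\rm mm}+O(p)$, where $D^{\rm mm}$ is the best worst-case imbalance of any uninformed policy. This factor tends to one whatever the ratio $p/n$.
3. We show that affine-invariant policies gain almost nothing over randomization as $p/n\to1$, while the minimax gain stays above a constant larger than one.

The main step is a new state space collapse. In Gram–Schmidt coordinates, the $p\times p$ sample covariance drops out of the true problem, with no surrogate. Up to a small error, the Bellman equation then becomes a recursion on one vector of weights.

### 1.2. Related Literature

The closest work is BFM, published in expanded form as Bhat et al. (2020). Theorem numbers refer to the 2015 version. Wen et al. (2026) extend that approach to misspecified models, again with population moments in the objective. Sequential allocation by the least squares criterion goes back to Atkinson (1982), and our greedy policy is the deterministic form of his rule. Tao and Zhang (2026) bound the order of the Euclidean imbalance of two families of biased coins in growing dimension, under conditions on the spectrum of the covariance.

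Our reduction to invariant policies is the Hunt–Stein argument; see Kiefer (1957) for sequential problems. James and Stein (1961) discovered, in covariance estimation, that triangular-invariant procedures can beat fully invariant ones. The least squares update by plane rotations is classical (Gentleman, 1973). We also use exponential Lyapunov functions as in Hajek (1982), and a ridge potential of the kind used in online regression (Azoury and Warmuth, 2001).

**Related but Distinct Problems.** In online vector balancing the norm is fixed in advance, whereas here it is determined by the data. Albors et al. (2024) show that greedy signing of uniform unit vectors in $\mathbb R^d$ settles at distance about $\sqrt{\pi d/8}$, which is the Euclidean counterpart of our constant $\pi/8$. Fiedler et al. (2026) find the limiting value of online $\ell^\infty$ balancing of standard Gaussian vectors. They observe that choosing a sign amounts to choosing a drift in a Euclidean ball, and they propose truncating a target drift to that ball. We use both ideas.

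## 2. Model

### 2.1. Setup

Subject $k$ has covariates $Z_k\in\mathbb R^p$, receives a treatment $x_k\in\{\pm1\}$, and has outcome $x_k\theta+Z_k^\top\kappa$ plus independent noise with mean zero and variance $\sigma^2$.

**Assumption 1.** *We have $2\le p<n$ and $Z_k=(1,X_k)$. The $X_k$ are i.i.d. $N(m,\Sigma)$ in $\mathbb R^d$, where $d\triangleq p-1$ and $\Sigma$ is positive definite.*

A *policy* chooses $x_k$ as a measurable function of $X_1,\dots,X_k$ and independent randomization. Let $L_k$ be the squared length of the projection of $x_{1:k}$ on the column span of the matrix with rows $Z_1,\dots,Z_k$. The least squares estimator of $\theta$ has inverse variance $(n-L_n)/\sigma^2$.

Throughout, $|\cdot|$ is the Euclidean norm, and $C$ is a universal constant that may change from line to line.

### 2.2. Optimization Problem

As in BFM, the imbalance and efficiency of a policy $\mu$ are
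$$D_\mu(m,\Sigma)\triangleq n\,\mathbb E L_n,\qquad \mathrm{Eff}_\mu\triangleq(n-D_\mu/n)/\sigma^2 .$$
The *informed* and *uninformed* problems have values
$$D^*\triangleq\inf_\mu D_\mu(m,\Sigma),\qquad D^{\rm mm}\triangleq\inf_\mu\sup_{m,\Sigma}D_\mu(m,\Sigma).$$
Write $\mathrm{Eff}^*$ and $\mathrm{Eff}^{\rm mm}$ for the corresponding efficiencies. Fair coins give $\mathbb EL_n=p$, so
$$\mathrm{Eff}^*\ge \mathrm{Eff}^{\rm mm}\ge(n-p)/\sigma^2.\tag{1}$$

Invertible affine maps of the covariates leave $L_n$ unchanged, so $D^*$ does not depend on $(m,\Sigma)$. The uninformed problem therefore asks for the best worst-case approximation of the informed optimum.

## 3. Sequential Problem

Section 3.1 states the main result. Section 3.2 treats small $p/n$, and Sections 3.3–3.5 treat general $p/n$. Section 3.6 combines the two.

### 3.1. Approximation Guarantee

**Theorem 1.** *Suppose Assumption 1 holds. There is a policy $\hat\mu$ that depends only on $(n,p)$ and uses $\mathrm{poly}(n)$ arithmetic operations. Its imbalance does not depend on $(m,\Sigma)$ and satisfies*
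$$D_{\hat\mu}\le\Big(1+C\frac pn\Big)D^*+Cp\qquad\text{and}\qquad D_{\hat\mu}\le\big(1+Cn^{-1/30}\big)D^{\rm mm}+Cp .$$

**Corollary 1.** *For all $2\le p<n$,*
$$\frac{\mathrm{Eff}_{\hat\mu}}{\mathrm{Eff}^*}\ge1-C\Big(\frac{p^3}{n^3}+\frac p{n^2}\Big),\qquad \frac{\mathrm{Eff}_{\hat\mu}}{\mathrm{Eff}^{\rm mm}}\ge1-C\,\frac{n^{9/10}}{n-p}.$$

The first bound of Theorem 1 allows an excess of order $p^3/n+p$ over $D^*$. The bound of BFM allows at least order $p^{5/2}n^{-1/2}+(n/p)^{1/2}$. This is at least $p^3/n$, and at least $2p$ by the AM–GM inequality. So, up to constants, our bound is at least as strong in every regime.

### 3.2. The Greedy Policy

The *greedy policy* flips fair coins for the first $p$ subjects. For $k\ge p$, it regresses $x_{1:k}$ on $Z_1,\dots,Z_k$ and gives $x_{k+1}$ the sign opposite to the prediction at $Z_{k+1}$.

Call a policy *affine-invariant* if, with the randomization held fixed, its allocations are unchanged when one invertible affine map is applied to all the $X_k$. The greedy policy is affine-invariant.

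**Theorem 2.** *For all $2\le p<n$,*
$$\frac\pi8p^2-C\Big(p+\frac{p^3}n\Big)\le D^*\le D_{\rm greedy}\le\frac\pi8p^2+C\Big(p+\frac{p^3}n\Big).$$

The proof is in Sections D and E of the appendix. When $p/n$ is close to one, a different kind of policy is needed.

**Proposition 1.** *Every affine-invariant policy satisfies*
$$\sigma^2\,\mathrm{Eff}_\mu\le\big(1+\sqrt{1-p/n}\big)^2(n-p).$$
*There is a universal $c_0>0$ such that $\sigma^2\,\mathrm{Eff}^{\rm mm}\ge(1+c_0)(n-p)$ whenever $p\ge n/2$ and $n$ is large.*

The proof is in Section D.

### 3.3. State Space Collapse

We first study the *centered problem*. Its rows $Y_1,\dots,Y_n$ are i.i.d. $N(0,\Sigma)$ in $\mathbb R^d$. Its loss is $|P_Yx|^2$, where $P_Y$ projects on the column span of $Y$.

For the analysis, append $n-d$ independent standard Gaussian columns to $Y$. Let $Q_k$ be the orthogonal matrix obtained by Gram–Schmidt from the columns of the top-left $k\times k$ block. Right multiplication by an upper triangular matrix with positive diagonal does not change $Q_k$. Hence the joint law of the $Q_k$ does not depend on $\Sigma$.

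Let $v^k$ be the last row of $Q_k$, and set
$$a^k\triangleq Q_k^\top x_{1:k},\qquad \mathcal F_k\triangleq\sigma(Q_k,x_{1:k}).$$
Then $|a^k|^2=k$, and the loss after $k\ge d$ rows is $\sum_{j\le d}(a_j^k)^2$. For $l\le k$, the first $j$ columns of $Q_k$ determine the first $\min(j,l)$ columns of $Q_l$. In particular, $(\mathcal F_k)$ is a filtration.

Call a policy *triangular* if $x_k$ depends on the covariates only through the first $\min(k,d)$ columns of $Q_k$. The expected loss of such a policy does not depend on $\Sigma$.

**Lemma 1.** *For every policy in the centered problem, some triangular policy has expected loss at most the worst-case expected loss of the given policy.*

Put
$$\varepsilon\triangleq n^{-1/9},\qquad H\triangleq\lceil\varepsilon n\rceil .$$
Until the end of Section 3.5, and in Sections B and C, we take $n$ larger than a universal constant.

Call $w\in\mathbb R^k$ *flat* if its last $\min(H,k)$ coordinates are equal. Let $\Pi$ replace those coordinates by their average. Let $\bar w$ be the mean of all $k$ coordinates. Squares and products of vectors are taken coordinatewise. For $j<k$ and $u\in[0,\frac14]^{k-1}$, define
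$$(\nabla w)_j\triangleq w_j-\frac1{k-j}\sum_{i>j}w_i,\qquad (K^uw)_j\triangleq w_j-\Big(\frac1{k-j+1}+2u_j\Big)(\nabla w)_j .$$
Thus $K^u$ is a $(k-1)\times k$ stochastic matrix.

**Lemma 2.** *Under a triangular policy, $v^k$ is uniform on the unit sphere and independent of $\mathcal F_{k-1}$. For $k\ge2$ and $w\in[0,1]^k$,*
$$\mathbb E\big[\langle w,(a^k)^2\rangle\mid\mathcal F_{k-1}\big]=\bar w+\langle K^0w,(a^{k-1})^2\rangle+2R,\qquad |R|\le\max_jw_j .$$
*If $w$ is flat, then*
$$\Big|R-\sum_{j<k}a_j^{k-1}(\nabla w)_j\,\mathbb E[x_kv_j^k\mid\mathcal F_{k-1}]\Big|\le\frac2{\sqrt H}.$$

One may read $(a_j^k)^2$ as a mass at position $j$. Mass jumps to higher positions at a natural rate, and the policy can change that rate. The goal is to move mass past position $d$. The next lemma shows that little mass can gather in the top positions.

**Lemma 3.** *Under a triangular policy, for $1\le h\le N\le n$,*
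$$\mathbb E\sum_{j>N-h}(a_j^N)^2\le3h\big(1+\log(N/h)\big).$$

Lemma 1 is proved in Section A, and Lemmas 2 and 3 in Section B.

### 3.4. Dynamic Programming Decomposition

Assume for now that $d\le n-H$. Let $\beta_k\triangleq\mathbb E|v_1^k|$, so that $2/(\pi k)\le\beta_k^2\le1/k$. The drift $\mathbb E[x_kv^k\mid\mathcal F_{k-1}]$ has length at most $\beta_k$. We price this constraint with multipliers $\lambda_2,\dots,\lambda_n\ge H$.

Starting from $w_j^n\triangleq\mathbf 1\{j\le d\}$, define backward in time
$$u^k\triangleq\frac{\nabla w^k}{\lambda_k},\qquad \hat w^{k-1}\triangleq K^0w^k-\frac{(\nabla w^k)^2}{\lambda_k},\qquad w^{k-1}\triangleq\Pi\hat w^{k-1}.\tag{2}$$
Starting from $A^1\triangleq1$, define forward in time
$$A^k\triangleq\Pi\Big(\tfrac1k\mathbf 1+(K^{u^k})^\top A^{k-1}\Big),\qquad U_k\triangleq\langle(u^k)^2,A^{k-1}\rangle .$$
Finally, set
$$V\triangleq\sum_{k=1}^n\bar w^k,\qquad B\triangleq\sum_{k=2}^n\lambda_k\beta_k^2 .$$
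Call $\lambda$ *calibrated* if
$$U_k\le(1-\varepsilon/2)\beta_k^2\ \text{ for all }k,\qquad U_k\ge(1-2\varepsilon)\beta_k^2\ \text{ whenever }\lambda_k>2H .$$

**Lemma 4.** *For every $\lambda\in[H,\infty)^{n-1}$:*

1. *Each $w^k$ is flat, non-increasing and $[0,1]$-valued, and $\min_j\hat w_j^{k-1}\ge w_k^k$.*
2. *We have $0\le u_j^k\le1/H$, and $u_j^k=0$ for $j>\min(d,k-H)$.*
3. *We have $\langle w^n,A^n\rangle=V-\sum_k\lambda_kU_k$.*

*Moreover, a calibrated $\lambda$ can be computed in $\mathrm{poly}(n)$ operations.*

Fix a calibrated $\lambda$. In the centered problem, let $x_1$ be a fair coin. For $k\ge2$, put $z^k\triangleq u^ka^{k-1}$ and choose $x_k=+1$ with probability
$$\frac12-\frac12\min\Big(1,\frac{|z^k|}{\beta_k}\Big)\,\mathrm{sign}\Big(\sum_{j<k}z_j^kv_j^k\Big).\tag{3}$$
This rule is triangular by Lemma 4. By symmetry, $\mathbb E[x_k\mid\mathcal F_{k-1}]=0$. Call step $k$ *feasible* if $|z^k|\le\beta_k$. At a feasible step, rotational symmetry gives
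$$\mathbb E[x_kv_j^k\mid\mathcal F_{k-1}]=-u_j^ka_j^{k-1}.\tag{4}$$

**Lemma 5.** *Under rule (3), $\mathbb E\langle w^n,(a^n)^2\rangle\le\langle w^n,A^n\rangle+Cn^{2/3}$.*

Lemmas 4 and 5 are proved in Section C.

We now return to the original problem. With $\bar X_i$ the running mean, the Helmert contrasts
$$Y_i\triangleq\sqrt{\tfrac i{i+1}}\,(X_{i+1}-\bar X_i),\qquad1\le i<n,$$
are i.i.d. $N(0,\Sigma)$. The *nested policy* assigns subject 1 by a fair coin, and gives subject $i+1$ the sign that rule (3) assigns to $Y_i$. If $d>n-H$, it uses only the first $n-H$ covariates. For the bounded values of $n$ excluded above, it flips fair coins.

**Theorem 3.** *For all $2\le p<n$, the imbalance of the nested policy does not depend on $(m,\Sigma)$, and*
$$D_{\rm nested}\le D^{\rm mm}+Cn^{17/9}\log n .$$
*If $n$ is large and $d\le n-H$, then $|D^{\rm mm}-n(V-B)|\le Cn^{17/9}\log n$ for every calibrated $\lambda$.*

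Two remarks precede the proof.

1. Since $w^k$ is non-increasing, $\langle w^k,(a^k)^2\rangle$ is a nonnegative combination of the losses of the regressions on the first $1,2,3,\dots$ covariates. This explains the name of the policy.
2. The weights depend only on $(n,p)$, so they can be computed once, before any data arrive.

### 3.5. Proof of Theorem 3

The allocations and $L_n$ depend on the data only through the matrices $Q_k$ of the contrasts. So the imbalance does not depend on $(m,\Sigma)$.

Taking $m=0$ and dropping the intercept can only lower the worst-case loss. By Lemma 1, $D^{\rm mm}/n$ is therefore at least the infimum of the centered loss over triangular policies. If $d>n-H$, Lemma 3 gives $D^{\rm mm}/n\ge n-3H(1+\log n)$, and the claim follows from $L_n\le n$. Assume $d\le n-H$ from now on.

*Lower bound.* Fix any triangular policy and write $a=a^{k-1}$. Since the drift has length at most $\beta_k$,
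$$2\sum_ja_j(\nabla w^k)_j\,\mathbb E[x_kv_j^k\mid\mathcal F_{k-1}]\ge-2\beta_k|a\nabla w^k|\ge-\frac{|a\nabla w^k|^2}{\lambda_k}-\lambda_k\beta_k^2 .$$
Lemma 2 and (2) give
$$\mathbb E\langle w^k,(a^k)^2\rangle\ge\bar w^k-\lambda_k\beta_k^2+\mathbb E\langle\hat w^{k-1},a^2\rangle-4/\sqrt H .$$
Let $T_k$ be the sum of the last $\min(H,k)$ coordinates of $(a^k)^2$. By Lemma 4,
$$\langle w^{k-1}-\hat w^{k-1},a^2\rangle\le(w_{k-1}^{k-1}-w_k^k)\,T_{k-1}.$$
The coefficients $w_{k-1}^{k-1}-w_k^k$ are nonnegative and sum to at most one. By Lemma 3, $\mathbb ET_k\le3H(1+\log n)$. Summing over $k$ and using $n/\sqrt H\le H$, we obtain
$$D^{\rm mm}/n\ge V-B-CH\log n.\tag{5}$$

*Upper bound in the centered problem.* Calibration gives
$$\sum_k\lambda_kU_k\ge(1-2\varepsilon)B-2H\log n.$$
By Lemma 4 the left side is at most $V\le n$, so $B\le Cn$. Lemmas 4 and 5 now show that rule (3) has expected loss at most $V-B+CH\log n$ after $n$ rows.

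The same bound holds after $n-1$ rows. Indeed, $(K^0w^n)_j\ge w_j^n-1/H$, so by Lemma 2 the last row lowers the expected loss by at most $n/H+2$.

*Restoring the intercept.* Let $J$ be the $(n-1)\times n$ Helmert matrix, so that $Y=JX$. Its rows form an orthonormal basis of $\mathbf 1^\perp$. Hence
$$L_n=(\mathbf 1^\top x)^2/n+|P_YJx|^2 .$$
Let $x'=(x_2,\dots,x_n)$ be the output of rule (3). The coordinates of $x$ are independent fair signs. So the first term has mean one, and
$$\mathbb E|Jx-x'|^2=\sum_{i<n}\Big(2-2\sqrt{\tfrac i{i+1}}\Big)\le2\log n .$$
Since $|Jx|,|x'|\le\sqrt n$,
$$\mathbb EL_n\le1+\mathbb E|P_Yx'|^2+2\sqrt{2n\log n}\le V-B+CH\log n .$$
Together with (5) and $D^{\rm mm}\le D_{\rm nested}$, this proves both claims. ∎

### 3.6. Proof of Theorem 1 and Corollary 1

We first note that
$$p^2\le C(D^*+p).\tag{6}$$
When $p/n$ is below a small constant, this follows from Theorem 2. It extends to larger $p$ because $D^*$ is non-decreasing in $p$: an informed policy can simulate additional covariates, and dropping them lowers $L_n$.

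Let $\hat\mu$ be the greedy policy if $p\le n^{29/30}$ and the nested policy otherwise. We claim that
$$D_{\hat\mu}-D^*\le C(p+p^3/n),\qquad D_{\hat\mu}-D^{\rm mm}\le Cp+C\min\big(n^{-1/30}p^2,\,n^{19/10}\big).\tag{7}$$
In the first case, use Theorem 2 and $D^*\le D^{\rm mm}$. In the second case, Theorem 3 gives
$$D_{\hat\mu}\le D^{\rm mm}+Cn^{19/10}\le D_{\rm greedy}+Cn^{19/10}.$$
Here $n^{19/10}\le\min(p^3/n,\,n^{-1/30}p^2)$, so (7) again follows using Theorem 2.

Theorem 1 follows from (6) and (7). Corollary 1 follows from (1) and (7), since its first bound is trivial for $p>n/2$ once $C\ge8$. ∎

## 4. Conclusion

The guarantee of BFM can be strengthened without knowing the covariate population. The resulting policy is asymptotically the best possible uninformed policy at every ratio $p/n<1$. Our results leave several questions open.

1. **Normality:** Like Theorem 4 of BFM, our guarantees assume Gaussian covariates. We do not know how far they extend.
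2. **Rates:** The exponent $1/30$ and the constants have not been optimized. For fixed $p$, the term $Cp$ means that we match $D^*$ only up to an additive constant.
3. **Historical data:** We do not determine the minimax value when a historical sample of size comparable to $p$ is available.

## A. Reduction to Triangular Policies

**Proof of Lemma 1.** Describe a policy by the probabilities $f_k(x_{1:k};Y_{1:k})$ of its first $k$ allocations given the covariates. These are nonnegative and satisfy $\sum_{x_k}f_k=f_{k-1}$ almost everywhere, with $f_0=1$. Conversely, any such family defines a policy through the ratios $f_k/f_{k-1}$.

These families form a convex, weak\* compact subset of a finite product of $L^\infty$ spaces. For each $\Sigma$, the expected loss is affine and weak\* continuous. Let $\mathcal P$ be the set of families whose worst-case loss is at most that of the given policy. It is nonempty, convex and compact.

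Let $\mathcal T$ be the group of upper triangular $d\times d$ matrices with positive diagonal. It acts by the continuous affine maps $f(\cdot\,;Y)\mapsto f(\cdot\,;YT)$. Since $P_{YT}=P_Y$, this action only permutes the values of $\Sigma$, so it preserves $\mathcal P$.

The Markov–Kakutani theorem says that commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. The group $\mathcal T$ is solvable. Applying the theorem successively along its derived series gives $f\in\mathcal P$ fixed by all of $\mathcal T$.

By Fubini's theorem, for almost every $Y$ we have $f_k(\cdot\,;YT)=f_k(\cdot\,;Y)$ for Haar-almost every $T$. Redefine $f_k(\cdot\,;Y)$ as the almost everywhere constant value of $T\mapsto f_k(\cdot\,;YT)$ when there is one, and as zero otherwise. This changes $f_k$ on a null set and makes it exactly invariant.

Almost surely, some $T\in\mathcal T$ maps $Y_{1:k}$ to the first $\min(k,d)$ columns of $Q_k$, padded with zero columns. So the resulting policy is triangular. ∎

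## B. Dynamics in Gram–Schmidt Coordinates

**Proof of Lemma 2.** Take $\Sigma=I$, so that $Q_k$ is Haar distributed and $v=v^k$ is uniform. Multiplying the first $k-1$ rows of the data by an orthogonal matrix $O$ preserves their law, fixes $v$, and sends $Q_{k-1}$ to $OQ_{k-1}$. So $v$ is independent of $Q_{k-1}$, and hence of $\mathcal F_{k-1}$.

Let $v_{>j}$ be $v$ with its first $j$ coordinates set to zero, and let $e_j$ be the $j$th coordinate vector. For $j<k$, put
$$\gamma_j=|v_{>j}|^2,\qquad s_j=\frac{v_j}{\sqrt{\gamma_{j-1}}},\qquad c_j=\sqrt{1-s_j^2},\qquad b_j=c_je_j-s_j\frac{v_{>j}}{\sqrt{\gamma_j}} .$$
The vector $v_{>j}/\sqrt{\gamma_j}$ is uniform on its sphere and independent of $v_1,\dots,v_j$. So the $s_j$ are independent, and $s_j$ has the law of one coordinate of a uniform unit vector in $\mathbb R^{k-j+1}$.

Let $Q'$ consist of the first $k-1$ rows of $Q_k$. Write the top-left $k\times k$ data block as $Q_kS$ with $S$ upper triangular. Then $Q_{k-1}^\top Q'S$ is upper trapezoidal with positive diagonal, and hence so is $Q_{k-1}^\top Q'$. The rows of the latter matrix are orthonormal and orthogonal to $v$. These conditions determine the rows uniquely, from the last one upward, and the $b_j$ satisfy them. With $a=a^{k-1}$, it follows that
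$$a^k=x_kv+\sum_{j<k}a_jb_j .\tag{8}$$

Let $W=\mathrm{diag}(w)$ and $W_j=\gamma_j^{-1}\sum_{i>j}w_iv_i^2$. Then
$$\xi_j\triangleq v^\top Wb_j=v_jc_j(w_j-W_j),\qquad b_j^\top Wb_j=c_j^2w_j+s_j^2W_j .$$
Thus $\mathbb E\,b_j^\top Wb_j=(K^0w)_j$ and $\mathbb E\,v^\top Wv=\bar w$. For $j<i$, the term $b_j^\top Wb_i=-s_j\xi_i/\sqrt{\gamma_j}$ is odd in $v_j$ and has mean zero. Expanding (8) gives the stated identity with
$$R=\mathbb E\Big[x_k\sum_ja_j\xi_j\,\Big|\,\mathcal F_{k-1}\Big].$$
Each $\xi_j$ is odd in $v_j$ and even in the other coordinates, so the $\xi_j$ are orthogonal. Also $\mathbb E\xi_j^2\le(\max w)^2/k$ and $|a|^2<k$. Hence $|R|\le\max w$.

Now let $w$ be flat. The variables
$$\xi_j-v_j(\nabla w)_j=v_j\big[(c_j-1)(\nabla w)_j+c_j(\mathbb EW_j-W_j)\big]$$
are also orthogonal, and they vanish for $j>k-H$. For $j\le k-H$, we have $(1-c_j)^2\le s_j^2$ and
$$\mathbb E\,v_j^2s_j^2=\mathbb E\gamma_{j-1}\,\mathbb Es_j^4=\frac3{k(k-j+3)},\qquad\mathrm{Var}\,W_j\le\frac1{2(k-j+2)} .$$
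The last bound holds because $W_j$ is a Dirichlet$(\frac12,\dots,\frac12)$ average of $k-j$ numbers in $[0,1]$. So each of these variables has second moment at most $4/(kH)$. The Cauchy–Schwarz inequality gives the error bound $2/\sqrt H$. ∎

We record two properties of $K^u$. Let $M_j$ be the mean of $w_j,\dots,w_k$, and let $q_j=\frac1{k-j+1}+2u_j$. Then
$$(K^uw)_j=(1-q_j)w_j+q_jM_{j+1}.$$

**(K1)** If $u$ is constant in $j$, then $K^u$ preserves monotonicity in either direction. Indeed, for non-increasing $w$, both $w_j$ and $M_{j+1}$ are non-increasing, $M_{j+1}\le w_j$, and $q_j$ increases. For non-decreasing $w$, apply this to $-w$.

**(K2)** The mean of $K^0w$ over $\{j,\dots,k-1\}$ is $M_j$. Indeed, $(K^0w)_j=(k-j)M_j-(k-j-1)M_{j+1}$, and this telescopes.

**Proof of Lemma 3.** Let $\varphi_j^N=\mathbf 1\{j>N-h\}$ and $\varphi^{k-1}=K^0\varphi^k$. By (K1), the largest entry of $\varphi^k$ is $\varphi_k^k$. By (K2), this entry is the mean of $\varphi^N$ over $\{k,\dots,N\}$, which is $\min(1,h/(N-k+1))$. Iterating Lemma 2 gives
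$$\mathbb E\langle\varphi^N,(a^N)^2\rangle\le3\sum_{i=1}^N\min(1,h/i)\le3h\big(1+\log(N/h)\big).\qquad∎$$

## C. Performance of the Nested Policy

**Proof of Lemma 4.** We use backward induction. Suppose $w^k$ is flat, non-increasing, $[0,1]$-valued and constant on $\{j>d\}$. Then part 2 holds at time $k$. Since $H\ge4$,
$$\hat w_j^{k-1}=\min_{0\le t\le1/4}\big\{(K^{t\mathbf 1}w^k)_j+\lambda_kt^2\big\}=(K^{u^k}w^k)_j+\lambda_k(u_j^k)^2 .$$
By (K1), $\hat w^{k-1}$ is non-increasing. Its entries lie in $[w_k^k,1]$, and it is constant on $\{j>d\}$. The map $\Pi$ preserves these properties. This proves parts 1 and 2.

Next, let $\varphi^1,\dots,\varphi^N$ be flat vectors with $\varphi^{k-1}=\Pi(K^{u^k}\varphi^k+\psi^k)$ for some vectors $\psi^k$. Since $\Pi$ is symmetric and each $A^k$ is flat, induction gives
$$\langle\varphi^N,A^N\rangle=\sum_{k=1}^N\bar\varphi^k-\sum_{k=2}^N\langle\psi^k,A^{k-1}\rangle.\tag{9}$$
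Taking $\varphi^k=w^k$ and $\psi^k=\lambda_k(u^k)^2$ proves part 3.

Differentiating (2) shows that $\varphi^k=\partial w^k/\partial\lambda_l$ satisfies the same recursion, with $\varphi^n=0$ and $\psi^k=\mathbf 1\{k=l\}(u^k)^2$. So (9) gives
$$\partial V/\partial\lambda_l=U_l .$$
The matrices $K^{u^k}$ and $\Pi$ are stochastic. Hence the partial derivatives of $w^k$ and $u^k$ are at most $1$ in sup norm, and those of $A^k$ are at most $4n^2$ in $\ell^1$ norm.

It follows that $\Phi\triangleq V-(1-\varepsilon)B$ has partial derivatives $U_k-(1-\varepsilon)\beta_k^2$, and its gradient is Lipschitz with constant $M=6n^3$. Also $\Phi\le n$ and $\Phi(H,\dots,H)\ge-H\log n$.

Starting from $(H,\dots,H)$, iterate $\lambda_k^+=\max(H,\lambda_k+\partial_k\Phi/M)$. Each step raises $\Phi$ by at least $M|\lambda^+-\lambda|^2/2$. So within polynomially many steps,
$$M|\lambda^+-\lambda|\le\frac\varepsilon{\pi n}\le\min_k\frac{\varepsilon\beta_k^2}2 .$$
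At such a point, $\partial_k\Phi\le\varepsilon\beta_k^2/2$ for all $k$, and $|\partial_k\Phi|\le\varepsilon\beta_k^2/2$ if $\lambda_k>2H$. This $\lambda$ is calibrated. ∎

**Proof of Lemma 5.** Let $\tau$ be the first infeasible step, with $\tau=\infty$ if there is none. Fix $N\le n$ and a vector $\hat\varphi^N\in[0,1]^N$ that is constant on $\{j>N+1-H\}$. We claim that
$$\mathbb P\big(\langle\hat\varphi^N,(a^N)^2-A^N\rangle\ge n^{2/3}/\pi,\ \tau>N\big)\le Cn^{-3}.\tag{10}$$

Put $\varphi^k=\Pi\hat\varphi^k$ and $\hat\varphi^{k-1}=K^{u^k}\varphi^k$. Each $\hat\varphi^k$ is $[0,1]$-valued and constant on $\{j>k+1-H\}$. By (9), the inner product in (10) equals $\sum_{k=1}^N\zeta_k+\sum_{k=2}^N\omega_k$, where
$$\zeta_k=\langle\hat\varphi^k-\varphi^k,(a^k)^2\rangle,\qquad\omega_k=\langle\varphi^k,(a^k)^2\rangle-\bar\varphi^k-\langle\hat\varphi^{k-1},(a^{k-1})^2\rangle .$$
We bound both sums in $L^q$ with $q=60$. We use Burkholder's inequality in the form $\|\sum_k\Delta_k\|_q^2\le C\sum_k\|\Delta_k\|_q^2$ for martingale differences $\Delta_k$.

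*The terms $\zeta_k$.* These vanish for $k<H$. For $k\ge H$ and $i=k+1-H$,
$$\zeta_k=(\hat\varphi_i^k-\hat\varphi_k^k)\big((a_i^k)^2-T_k/H\big).$$
Let $\mathcal G_k$ be generated by $x_{1:k}$ and the first $k-H$ columns of $Q_k$, and let $\mathcal G_{n+1}=\mathcal F_n$. By Lemma 4, $x_{1:k}$ depends only on those columns and the randomization. Given $\mathcal G_k$, the last $H$ coordinates of $a^k$ are therefore uniform on a sphere of squared radius $T_k\le n$. So $\mathbb E[\zeta_k\mid\mathcal G_k]=0$ and $\|\zeta_k\|_q\le Cn/H$. Since $\zeta_k$ is $\mathcal G_{k+1}$-measurable, the $\zeta_k$ are martingale differences.

*The terms $\omega_k$.* At a feasible step, Lemma 2 and (4) give $|\mathbb E[\omega_k\mid\mathcal F_{k-1}]|\le4/\sqrt H$.

To bound moments at any step, condition on $a=a^{k-1}$. Since $|a^k|^2-|a|^2=1$, the variable $\omega_k$ differs by at most $1+3n/H$ from
$$\sum_{i\le k-H}(\varphi_i^k-\varphi_k^k)\big((a_i^k)^2-a_i^2\big).$$
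It suffices to bound this sum with $x_k$ replaced by each fixed sign $x$. By (8), $a_i^k=c_ia_i+s_ir_{i-1}$, where
$$r_i=x\prod_{l\le i}c_l-\sum_{j\le i}a_js_j\prod_{j<l\le i}c_l .$$
For $i\le k-H$, we have $\|s_i\|_{2q}^2\le C/(k-i+1)\le C/H$. Khintchine's inequality, applied to the signs of the $s_j$, gives $\|r_i\|_{2q}^2\le Cn/H$. Now
$$(a_i^k)^2-a_i^2=s_i^2(r_{i-1}^2-a_i^2)+2c_is_ia_ir_{i-1}.$$
By the triangle inequality, the first terms contribute at most $C(n/H)\log n$ in $L^q$. The second terms are martingale differences in $i$ and contribute at most $Cn/H$. Thus $\|\omega_k\|_q\le C(n/H)\log n$.

*Conclusion.* On $\{\tau>N\}$, the inner product in (10) is within $4n/\sqrt H\le4n^{5/9}$ of
$$\sum_k\zeta_k+\sum_k\big(\omega_k-\mathbb E[\omega_k\mid\mathcal F_{k-1}]\big).$$
This sum has $L^{60}$ norm at most $Cn^{11/18}\log n$. Markov's inequality proves (10).

Suppose $\tau=N+1$. Then $\langle(u^{N+1})^2,(a^N)^2\rangle>\beta_{N+1}^2$. For $\hat\varphi^N=(Hu^{N+1})^2$, calibration gives
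$$\langle\hat\varphi^N,(a^N)^2-A^N\rangle\ge H^2\varepsilon\beta_{N+1}^2/2\ge n^{2/3}/\pi .$$
By (10) and a union bound, $\mathbb P(\tau\le n)\le Cn^{-2}$. Finally, apply (10) with $N=n$ and $\hat\varphi^n=w^n$, and bound the loss by $n$ on the exceptional events. ∎

## D. Performance of Affine-Invariant Policies

Take $(m,\Sigma)=(0,I)$, fix an affine-invariant policy, and let $k\ge p$. Write
$$L=L_k,\qquad\delta=\sum_{i\le k}x_i,\qquad\ell=L-\delta^2/k,\qquad\nu=\sqrt{k/(k+1)},\qquad c_\star=\sqrt{2/\pi}.$$
Let $I(x)$ be the value of $1+L_k-L_{k+1}$ if $x_{k+1}=x$. Let $\mathcal H_k$ be generated by $x_{1:k}$ and the column span of the first $k$ rows of covariates, including the intercept.

**Lemma 6.** *Given $\mathcal H_k$, the pair $(I(x))_{x=\pm1}$ has the law of*
$$\frac{(\nu\chi x-\Xi)^2}{\rho^2},\qquad\text{where }\ \Xi=\nu\chi\frac\delta k+\sqrt\ell\,g_1,\quad\rho^2=\chi^2+|g|^2 .$$
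*Here $g\sim N(0,I_d)$, and $\chi\ge0$ is independent of $g$ with $\chi^2\sim\chi^2_{k-d}$.*

**Proof.** Let $X_c$ be the centered $k\times d$ data matrix. Put
$$S=X_c^\top X_c,\qquad O=X_cS^{-1/2},\qquad t=\nu S^{-1/2}(X_{k+1}-\bar X_k).$$
The least squares update of the residual sum of squares gives
$$I(x)=\frac{\big(\nu(x-\delta/k)-t^\top O^\top x_{1:k}\big)^2}{1+|t|^2},\qquad|O^\top x_{1:k}|^2=\ell .$$
The matrix $O$ is independent of $(\bar X_k,S)$. By invariance, $x_{1:k}$ depends only on $O$ and the randomization. So $t$ is independent of $(O,x_{1:k})$. It is rotation invariant, and $|t|^2$ has Hotelling's law $\chi_d^2/\chi_{k-d}^2$. Thus $t$ has the law of $g/\chi$. ∎

If $F(g,\chi)$ is homogeneous of degree two, then $\mathbb E[F/\rho^2]=\mathbb EF/k$. This holds because the length and direction of a standard Gaussian vector are independent. We use this identity below.

**Proof of the upper bound in Theorem 2.** Since $D_\mu\le n^2$, we may assume $p\le n/1000$. Put $G_k=kL_k$.

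*Drift.* The greedy choice gives $I=(\nu\chi+|\Xi|)^2/\rho^2$. Hence
$$(k+1)\,\mathbb E[I\mid\mathcal H_k]\ge(k-d)+2\nu^{-1}\mathbb E\,\chi|\Xi|+(1-d/k)L .$$
For real $a,b$, we have $\mathbb E|a+bg_1|\ge c_\star\sqrt{a^2+b^2}$. To see this, apply Jensen's inequality to the concave function $z\mapsto\mathbb E|\sqrt z+bg_1|$ at $z=a^2g'^2$, where $g'$ is an independent standard normal.

The Gaussian Poincaré inequality gives $\mathrm{Var}\,\chi\le1$, so $(\mathbb E\chi)^2\ge k-p$. By convexity in $\chi$,
$$\nu^{-1}\mathbb E\,\chi|\Xi|\ge c_\star\,\mathbb E\Big[\chi\sqrt{\chi^2\delta^2/k^2+\ell}\Big]\ge c_\star(1-p/k)\sqrt{G_k}.$$
We have $G_{k+1}-G_k=L+(k+1)(1-I)$ and $L\le\sqrt{G_k}$. Therefore
$$\mathbb E[G_{k+1}-G_k\mid\mathcal H_k]\le p-2c_\star(1-2p/k)\sqrt{G_k}.\tag{11}$$
The variables $\tilde g_j=\sqrt k\,g_j/\rho$ are sub-Gaussian with a universal constant, and $|\Xi|/\rho\le\sqrt{L/k}\,(1+|\tilde g_1|)$. So
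$$|G_{k+1}-G_k|\le1+|\tilde g|^2+C\sqrt{G_k}\,(1+\tilde g_1^2).$$
The increment therefore has conditional sub-exponential norm at most $C(p+\sqrt{G_k})$.

*Lyapunov function.* Let
$$k_0=\lceil n/100\rceil,\qquad b=2c_\star(1-2p/k_0)\in[1.27,1.6],\qquad r=(p+C_0)/b,\qquad\eta=\frac b{2r},$$
where $C_0$ is a large universal constant. For $k\ge k_0$, put
$$s=\frac{\sqrt{G_k}}r,\qquad y_k=\sqrt{1+s^2},\qquad t=y_k-\sqrt2,\qquad\phi=\frac{s-1}{y_k},\qquad f_k=e^{16t}.$$
By (11) and concavity of the square root, $y_{k+1}-y_k$ has conditional mean at most $-\eta\phi$. Its conditional sub-exponential norm is at most $C/r$, with $C$ independent of $C_0$. So for large $C_0$,
$$\mathbb E[f_{k+1}\mid\mathcal H_k]\le f_k\big(1-16\eta\phi+C_1/r^2\big),\qquad C_1/r^2\le\eta/2,$$
with $C_1$ universal.

We claim that $1-16\phi\le e^{-16t}$. From $\sqrt2\,y_k\ge1+s$ we get $t\le\phi+y_k\phi^2$. There are three cases.

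- If $s\ge2$, then $16\phi>1$.
- If $1\le s<2$, then $1-16\phi\le e^{-16\phi-128\phi^2}\le e^{-16t}$.
- If $s<1$, then $y_k\phi^2\le(1-s)^2\le8t^2$. So $1-16\phi\le1+16|t|+128t^2\le e^{-16t}$.

The claim says that $16\phi f_k\ge f_k-1$. Hence
$$\mathbb Ef_{k+1}\le(1-\eta+C_1/r^2)\,\mathbb Ef_k+\eta .$$
Since $f_{k_0}\le e^{16k_0/r}$, iteration gives
$$\mathbb Ef_n\le e^{16k_0/r-\eta(n-k_0)/2}+1+C/r\le e^{-n/(10r)}+1+C/r\le1+C\Big(\frac1p+\frac pn\Big).$$
The variable $f_n$ is a convex increasing function of $G_n$. By Jensen's inequality,
$$D_{\rm greedy}=\mathbb EG_n\le r^2\big(1+C/p+Cp/n\big).$$
Finally, $r^2\le\frac\pi8p^2(1+C/p+Cp/n)$, because $4c_\star^2=8/\pi$. ∎

**Proof of Proposition 1.** In Lemma 6, we have $\mathbb E[\nu^2\chi^2/\rho^2]=1-p/(k+1)$ and $\mathbb E[\Xi^2/\rho^2]\le L/k\le1$. By Minkowski's inequality,
$$\mathbb EI(x_{k+1})\le\big(1+\sqrt{1-p/n}\big)^2 .$$
Summing over $p\le k<n$ and using $L_p=p$ proves the first claim.

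For the second claim, run the greedy policy on the first $q=\lfloor\alpha n\rfloor$ coordinates of $Z_k$, where $\alpha\le1/2$. By Theorem 2, the expected residual sum of squares on those columns is at least $n-Cq^2/n$. Given those columns and $x$, the other columns project onto a uniformly random $(p-q)$-dimensional subspace of the $(n-q)$-dimensional orthogonal complement. Therefore
$$\sigma^2\,\mathrm{Eff}^{\rm mm}\ge\frac{n-p}{n-q}\Big(n-\frac{Cq^2}n\Big).$$
Take $\alpha$ to be a sufficiently small constant. ∎

## E. Lower Bound for the Informed Problem

**Proof of the lower bound in Theorem 2.** The bound is trivial unless $100\le d\le n/1000$. Take $(m,\Sigma)=(0,I)$ and any policy. Define
$$W_k=\sum_{i\le k}X_iX_i^\top,\qquad\Delta_k=\sum_{i\le k}x_iX_i,\qquad F_k(z)=\Delta_k^\top(W_k+zI)^{-1}\Delta_k .$$
Dropping the intercept gives $L_n\ge F_n(0)$. Define $a>0$, $N_k$ and $z_k$ by
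$$\frac a{1+4a}=\frac{2c_\star^2}d+\frac1n,\qquad N_k=n(1+a)^{n-k},\qquad z_k=N_k-n .$$

Let $k_1=\lceil n/2\rceil$ and $\mathcal E=\{W_{k_1}\succeq\frac n4I\}$. A $k\times d$ standard Gaussian matrix has smallest singular value below $\sqrt k-\sqrt d-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence $\mathbb P(\mathcal E^c)\le e^{-n/100}\le d/n$.

Fix $k>k_1$. Put $G=(W_{k-1}+z_kI)^{-1}$ and $b=G\Delta_{k-1}$. On $\mathcal E$ we have $\|G\|\le4/N_k$. Since $z_{k-1}-z_k=aN_k$,
$$F_{k-1}(z_k)-F_{k-1}(z_{k-1})=aN_k\,b^\top(I+aN_kG)^{-1}b\ge\Big(\frac{2c_\star^2N_k}d+1\Big)|b|^2 .$$
With $h=X_k^\top GX_k$ and $y=X_k^\top b$, the Sherman–Morrison formula gives
$$F_k(z_k)-F_{k-1}(z_k)=\frac{h+2x_ky-y^2}{1+h}\ge h-h^2-2|y|-y^2 .$$
Given the past, and on $\mathcal E$,
$$\mathbb Eh=\operatorname{tr}G,\qquad\mathbb Eh^2\le48d^2/N_k^2,\qquad\mathbb E|y|=c_\star|b|,\qquad\mathbb Ey^2=|b|^2 .$$
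Add the two increments and minimize over $|b|$. On $\mathcal E$, the conditional mean of $F_k(z_k)-F_{k-1}(z_{k-1})$ is then at least
$$\operatorname{tr}G-\frac{48d^2}{nN_k}-\frac d{2N_k}.$$

Applying $1/t\ge2/N_k-t/N_k^2$ to the eigenvalues of $G^{-1}$, and using $\mathbb E\operatorname{tr}G^{-1}\le dN_k$, we get
$$\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}G]\ge(2\mathbb P(\mathcal E)-1)\,d/N_k .$$
Now sum over $k$, using $z_n=0$ and $F_{k_1}\ge0$:
$$n\,\mathbb EL_n\ge\frac d2\Big(1-\frac{100d}n\Big)\sum_{k>k_1}\frac n{N_k}\ge\frac d{2a}\Big(1-\frac{100d}n\Big)\Big(1-\frac1{a(n-k_1)}\Big).$$
Since $a=\frac{2c_\star^2}d\big(1+O(1/d+d/n)\big)$, the right side is at least $\frac\pi8p^2(1-C/p-Cp/n)$. ∎
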